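# Consistent Vacillatory Function Identification in Polynomial Time: Optimal Proof Systems and One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Barzdin and Podnieks proved that a machine which learns functions by vacillating among finitely many correct programs can be replaced by one which converges. We study this replacement for machines that are consistent with the data and have polynomial update time. In general it is impossible: for every $b$, machines with $b+1$ final programs learn more than machines with $b$.

Suppose, however, that disagreements between the given machine's hypotheses can be certified in NP. If the polynomial may depend on the target function, then the replacement is always possible *if and only if the propositional tautologies have a p-optimal proof system*. If the polynomial is fixed and constant bounds on set mind changes must remain constant, then it is always possible *if and only if* $\mathrm P=\mathrm{NP}$.

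For machines consistent on all inputs, no condition on the hypotheses is needed. With polynomial circuit size in place of polynomial time, the replacement with constant bounds is always possible *if and only if there are no nonuniform, worst-case, one-to-one one-way functions*.

CR Classification Numbers: I.2.6 (Learning – Induction), F.1.3 (Complexity Classes).

## 1 Introduction

Write $N$ for the set of natural numbers and $f[n]$ for the sequence $f(0),\ldots,f(n-1)$. A learning machine $\mathbf M$ reads $f[1],f[2],\ldots$ and conjectures a program after each. It $\mathbf{Fex}_b$-*identifies* $f$ if, from some point on, it moves among at most $b$ programs, all of which compute $f$. The case $b=1$ is the $\mathbf{Ex}$-identification of Gold (1967).

For languages, each increase in $b$ adds learning power (Case (1999)). For functions, none does (Barzdin and Podnieks (1973), Case and Smith (1983)). A converging machine can collect the conjectures of a vacillating one, cancel those found to be wrong, and amalgamate the rest into one program.

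Case, Jain and Sharma (1995) asked what this translation costs. They introduced *set mind changes*, under which a machine holds up to $b$ programs and pays only for changing the set it holds. The criterion $\mathbf{Sfex}_{b,c}$ allows $c$ such changes. They proved that, without anomalies, vacillation saves mind changes, though by at most a factor of two. They left open whether vacillation affects learning power under more comprehensive measures of complexity, among them that of Angluin (1980).

We answer this question for Angluin's measure, the time needed to produce each conjecture. A bound on this time is no restriction by itself, since a machine may postpone its work (Pitt (1989)). We therefore require, as Angluin does, that conjectures be *consistent*, that is, correct on the data already read.

The following example shows what is at stake. Suppose that, for $i=0,\ldots,b$, program $p_i$ computes

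$$e,\ v(1),\ \ldots,\ v(F-1),\ i,\ i,\ i,\ \ldots, \tag{A}$$

where $e$ names the programs, each $v(t)$ is at most $b$, and $F$ may be infinite. A machine which answers the datum $i$ with $p_i$ is consistent and does almost no work. A machine which answers two different next data with the *same* program has in effect asserted that position $F$ has not arrived. If $v$ is unpredictable, a machine with only $b$ final programs must make this assertion almost every time. Its answers can then be used as proofs.

Our first result, Theorem 12, is unconditional. With the prefix $\mathbf P$ denoting consistent identification in polynomial update time,

$$\mathbf{PFex}_1\subset\mathbf{PFex}_2\subset\mathbf{PFex}_3\subset\cdots. \tag{B}$$

The amalgamation is feasible whenever one can quickly decide if two hypotheses disagree below $n$. The next case to consider is that in which such a disagreement has a short certificate. We mark this case by the suffix $[\mathrm{NP}]$, and we use the prefix $\mathbf W$ when the polynomial may depend on the function being learned. Our main result, Theorem 13, is that

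$$\mathbf{WFex}_*[\mathrm{NP}]\subseteq\mathbf{WFex}_1\iff\text{the tautologies have a p-optimal proof system.} \tag{C}$$

If the right side fails, then for no $b$ can $b+1$ final programs always be reduced to $b$. This is so even though the simulating machine may output arbitrary programs. The existence of p-optimal proof systems is the open problem of Krajíček and Pudlák (1989). Chen and Flum (2010) showed that it is also equivalent to a certain fixed-point logic capturing polynomial time. Theorem 14 gives the counterpart of (C) for a fixed polynomial.

For bounded set mind changes, Theorem 15 gives

$$(\forall c)\,[\mathbf{PSfex}_{*,c}[\mathrm{NP}]\subseteq\mathbf{PSfex}_{1,2c}]\iff \mathrm P=\mathrm{NP}. \tag{D}$$

If $\mathrm P\ne\mathrm{NP}$, then no constant number of set mind changes compensates for the loss of one program.

Section 4 treats machines that are consistent on *every* input, with no condition on their hypotheses. The factor of two survives if $\mathrm P=\mathrm{UP}$, and no constant bound survives if $\mathrm{UP}\not\subseteq\mathrm{P/poly}$ (Theorem 19). For machines of polynomial circuit size, the two statements meet in an exact equivalence with the existence of worst-case one-way functions (Theorem 18). If there are permutations that are cryptographically one-way against circuits, then the saving is superpolynomial in the lengths of the data items and the conjectures (Theorem 20).

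The closest earlier work on update time is that of Wiehagen and Zeugmann (1994) and Stein (1998), who showed that consistency can make identification expensive. Case and Kötzing (2009) examined how far consistency prevents postponement. Those papers concern converging machines. The tools taken from complexity theory are credited where they are used.

## 2 Preliminaries

$N^+$ is the set of positive integers, and $\subset$ is proper inclusion. The letter $b$ ranges over $N^+$ and $c$ over $N$. A subscript $*$ in place of $b$ means "finite, with no bound given in advance."

The letters $\sigma,\tau$ range over nonempty finite sequences of numbers, called *segments*. The number of entries of $\sigma$ is $|\sigma|$, and $\diamond$ denotes concatenation. Finite objects are coded in binary in a standard way, and $\|\cdot\|$ denotes code length. We assume that $\|\sigma\|\ge\max(2,|\sigma|)$ and that decreasing an entry does not lengthen the code. A *segment of* a class $\mathcal C$ of recursive functions is a segment $f[n]$ with $f\in\mathcal C$.

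$\varphi$ is the usual programming system of Turing machines. A *hypothesis space* is a sequence $\psi_0,\psi_1,\ldots$ such that $(p,x)\mapsto\psi_p(x)$ is partial recursive. Its indices translate into $\varphi$-programs by a one-to-one polynomial-time map. Conjectures are $\varphi$-programs unless a space is named. The *table program* for $\sigma$ computes $\sigma$ followed by zeros.

A learning machine is a Turing machine that maps segments to conjectures. It makes no conjecture before its first datum. Unless stated otherwise, it need halt only on segments of the class being learned.

**Definition 1** (Barzdin and Podnieks (1973), Case and Smith (1983)) A conjecture is *final* for $\mathbf M$ on $f$ if it equals $\mathbf M(f[n])$ for infinitely many $n$. $\mathbf M$ $\mathbf{Fex}_b$-*identifies* $f$ if it halts on each $f[n]$ with $n\ge1$, makes finitely many distinct conjectures, and has at most $b$ final conjectures, all of which compute $f$.

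**Definition 2** (Case, Jain and Sharma (1995)) Suppose that $\mathbf M$ $\mathbf{Fex}_b$-identifies $f$. Consider sequences $S_0=\emptyset,S_1,S_2,\ldots$ of sets of size at most $b$ which converge to the set of final conjectures and satisfy

$$\mathbf M(f[n])\in S_n\subseteq S_{n-1}\cup\{\mathbf M(f[n])\}\qquad(n\ge1).$$

The number of *set$_b$ mind changes* is the minimum, over these sequences, of $\mathrm{card}\{n\ge1\mid S_n\ne S_{n+1}\}$. If it is at most $c$, then $\mathbf M$ $\mathbf{Sfex}_{b,c}$-*identifies* $f$.

A machine identifies a class if it identifies each member. Set$_1$ mind changes are ordinary mind changes.

**Definition 3** (Blum and Blum (1975), Wiehagen and Liepe (1976)) $\mathbf M$ is *consistent on* $\mathcal C$ if, for each segment $\sigma$ of $\mathcal C$, the conjecture $\mathbf M(\sigma)$ is defined and computes an extension of $\sigma$. It is *globally consistent* if this holds for every segment.

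TAUT is the set of propositional tautologies. A *proof system* for TAUT is a polynomial-time function with range TAUT. Such a system $Q$ is *p-optimal* if, for every proof system $Q'$ for TAUT, there is a polynomial-time function $r$ with $Q\circ r=Q'$.

HALT is the set of pairs $(H,1^n)$, $n\ge1$, such that the nondeterministic Turing machine $H$ accepts the empty input within $n$ steps. See Chen, Müller and Yokoyama (2022) for a discussion of its complexity.

**Theorem 4** (Chen and Flum (2010, 2012)) *TAUT has a p-optimal proof system if and only if some algorithm decides HALT and, for each fixed $H$, runs in time polynomial in $n$. The polynomial may depend on $H$ in an arbitrary way.*

## 3 Update Time for Vacillatory Function Identification

### 3.1 Definitions

**Definition 5**

(i) $\mathbf M$ is *polynomial* if, for some $k$, it halts on every $\sigma$ within $\|\sigma\|^k$ steps.

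(ii) $\mathbf M$ is *weakly polynomial on* $\mathcal C$ if, for each $f\in\mathcal C$, there is a $k$ such that it halts on every $f[n]$, $n\ge1$, within $\|f[n]\|^k$ steps.

(iii) $\mathbf{PFex}_b$ consists of the classes $\mathcal C$ that are $\mathbf{Fex}_b$-identified by a polynomial machine consistent on $\mathcal C$. The collection $\mathbf{PSfex}_{b,c}$ is defined likewise. The collection $\mathbf{WFex}_b$ is defined with "weakly polynomial on $\mathcal C$" in place of "polynomial."

**Definition 6** The *conflict set* of a hypothesis space $\psi$ is

$$K_\psi=\{(p,q,1^n)\mid(\exists x<n)\,[\psi_p(x)\text{ and }\psi_q(x)\text{ are defined and differ}]\}.$$

The suffix $[\mathrm{NP}]$ on a criterion requires the machine's conjectures to be indices in some space $\psi$ with $K_\psi\in\mathrm{NP}$.

For example, $K_\psi\in\mathrm{NP}$ if $\{(p,1^x,y)\mid\psi_p(x)=y\}$ is in NP and the values have length polynomial in $\|p\|+x$.

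**Definition 7** The conjecture $\mathbf M(\sigma)$ is *$b$-novel* if it is not among the $b$ most recently used distinct conjectures of $\mathbf M$ on the proper initial segments of $\sigma$.

Part (c) of the next lemma is the familiar bound for least-recently-used paging (Sleator and Tarjan (1985)).

**Lemma 8** *Let $\mathbf M$ be consistent on $\mathcal C$, and let $f\in\mathcal C$.*

*(a) If $\mathbf M$ makes at most $b$ distinct conjectures on $f$, then it $\mathbf{Sfex}_{b,b}$-identifies $f$.*

*(b) If $\mathbf M$ $\mathbf{Sfex}_{*,c}$-identifies $f$, then it makes at most $c+1$ distinct conjectures on $f$.*

*(c) If $\mathbf M$ $\mathbf{Sfex}_{b,c}$-identifies $f$, then $\mathbf M(f[n])$ is $b$-novel for at most $b(c+1)$ values of $n$.*

*(d) If $\sigma\diamond y_0,\ldots,\sigma\diamond y_b$ are distinct segments of $\mathcal C$, then the conjectures on them are distinct, and at least one is $b$-novel.*

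Proof. (a) A final conjecture extends infinitely many $f[n]$, so it computes $f$. Let $S_n$ accumulate the conjectures. Once all of them have appeared and only final ones remain to be output, shrink $S_n$ to the final ones. This takes at most $(b-1)+1$ changes.

(b) $S_1$ is a singleton, and each change adds at most one conjecture.

(c) The positions $n\ge1$ fall into at most $c+1$ intervals on which $S_n$ is constant. Within one interval, at most $b-1$ other conjectures occur between two successive uses of a conjecture. Hence only its first use in the interval can be $b$-novel.

(d) No function extends two of these segments, and the set of recent conjectures depends only on $\sigma$. ∎

### 3.2 Simulation Results

**Theorem 9**

*(a) If TAUT has a p-optimal proof system, then $\mathbf{WFex}_*[\mathrm{NP}]\subseteq\mathbf{WFex}_1$.*

*(b) If HALT is decidable in time $c_H\,n^k$, where $k$ is fixed and $c_H$ depends only on $H$, then $\mathbf{PFex}_*[\mathrm{NP}]\subseteq\mathbf{PFex}_1$.*

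*(c) If $\mathrm P=\mathrm{NP}$, then $\mathbf{PSfex}_{*,c}[\mathrm{NP}]\subseteq\mathbf{PSfex}_{1,2c}$ for every $c$.*

The proof uses the amalgamation of Case and Smith (1983), arranged so as to preserve consistency. Let $\mathbf M$ be consistent on $\mathcal C$ and $\mathbf{Fex}_*$-identify $\mathcal C$ in the space $\psi$. For a finite set $P$, let $\mathrm{Unify}(P)$ be a program which, on input $x$, dovetails the computations $\psi_p(x)$ for $p\in P$ and returns the first value found. Put

$$P_n=\{\mathbf M(f[m])\mid 1\le m\le n,\ (\mathbf M(f[m]),\mathbf M(f[n]),1^n)\notin K_\psi\}$$

and $\mathbf M'(f[n])=\mathrm{Unify}(P_n)$.

**Lemma 10** *$\mathbf M'$ is consistent on $\mathcal C$. If $\mathbf M$ makes $d$ distinct conjectures on $f\in\mathcal C$, then $\mathbf M'$ $\mathbf{Ex}$-identifies $f$ with at most $2d-2$ mind changes.*

Proof. The function computed by $\mathbf M(f[n])$ extends $f[n]$. So $P_n$ consists of those conjectures made so far which have no convergent error on $f[n]$, and it contains $\mathbf M(f[n])$. Hence $\mathrm{Unify}(P_n)$ computes an extension of $f[n]$.

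As $n$ grows, each conjecture enters $P_n$ at most once and leaves at most once. The first conjecture is present from the start, and a correct conjecture never leaves. Thus $P_n$ changes at most $2d-2$ times. The limiting program is correct by consistency. ∎

Proof of Theorem 9. (a) Suppose that $K_\psi\in\mathrm{NP}$. Let $H_{p,q}$ guess a number $n$ and run a nondeterministic polynomial-time acceptor for $K_\psi$ on $(p,q,1^n)$. There is a polynomial $r$ such that $H_{p,q}$ accepts within $r(\|p\|+\|q\|+n)$ steps whenever $(p,q,1^n)\in K_\psi$.

To decide whether $(p,q,1^n)\in K_\psi$, ask the algorithm of Theorem 4 whether $H_{p,q}$ accepts within that many steps. If it does not, answer no. If it does, then $p$ and $q$ conflict somewhere. In that case find by exhaustive search the least $n_0$ with $(p,q,1^{n_0})\in K_\psi$, and answer yes exactly when $n\ge n_0$.

The time for the search depends only on $p$ and $q$. So, for fixed $p$ and $q$, the whole test takes time polynomial in $n$. Only finitely many pairs occur on any $f\in\mathcal C$. Hence $\mathbf M'$ is weakly polynomial on $\mathcal C$ if $\mathbf M$ is.

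(b) Now $\mathbf M$ is polynomial, and the same procedure computes $\mathbf M'(f[n])$ in time $c_f\|f[n]\|^{k'}$, where $k'$ does not depend on $f$. Stop it after $\|f[n]\|^{k'+1}$ steps, and output the table program for $f[n]$ if it has not finished. The resulting machine is polynomial and consistent on $\mathcal C$. On each $f\in\mathcal C$ it differs from $\mathbf M'$ only finitely often.

(c) Here $K_\psi\in\mathrm P$, so $\mathbf M'$ is polynomial. Apply Lemmas 8(b) and 10. ∎

### 3.3 Separation Results

Theorems 12, 13 and 14 share one construction, which makes example (A) precise. Claim 11 contains the part of the argument common to all three.

Fix $b$. Also fix a nondecreasing unbounded function $\lambda:N\to N^+$ such that $\lambda(t)$ is computable in time polynomial in $t$. Let $\mathbf M_0,\mathbf M_1,\ldots$ be a standard list of all Turing machines. Read each number $e$ as a pair $\langle j,H\rangle$, where $H$ is a nondeterministic machine.

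For $e=\langle j,H\rangle$, define a total function $v_e$ by setting $v_e(0)=e$ and executing stages $1,2,\ldots$.

> **Begin stage $t$**
>
> Let $a$ be the number of earlier stages in which Case 1 applied, and let $k=\min(\lambda(t),a+1)$. For each $i\le b$, run $\mathbf M_j$ on $v_e[t]\diamond i$ for at most $\|v_e[t]\diamond i\|^k$ steps.
>
> *Case 1: Some run does not finish.* Let $v_e(t)$ be the least $i$ whose run does not finish.
>
> *Case 2: All runs finish, with distinct outputs.* Let $v_e(t)$ be the least $i$ whose output differs from the last $b$ outputs recorded. Record that output.
>
> *Case 3: All runs finish, and two outputs are equal.* Let $v_e(t)=0$. Call $t$ a *merging stage* for $e$.
>
> **End stage $t$**

Stages $1,\ldots,n$ can be carried out in time $m^{O(\lambda(m))}$, where $m=\|e\|+n+2$.

Let $F:N\to N^+\cup\{\infty\}$ be any function for which the relation $F(e)\le t$ is decidable. For $i\le b$, write $[e,i]$ for the index $(b+1)e+i$, and put

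$$\psi_{[e,i]}(x)=\begin{cases}v_e(x)&\text{if }x<F(e),\\ i&\text{if }x\ge F(e).\end{cases} \tag{E}$$

Let $\mathcal C_F$ be the class of all these functions. It is uniformly recursive, so without a time bound it is consistently $\mathbf{Ex}$-identifiable by enumeration.

The *echo machine* outputs $[e,0]$ on the one-entry segment $e$. On a longer segment with first entry $e$ and last entry $i$, it outputs $[e,\min(i,b)]$. It is polynomial.

**Claim 11**

*(a) In the space $\psi$, the echo machine is consistent on $\mathcal C_F$ and $\mathbf{Sfex}_{b+1,b+1}$-identifies it.*

*Suppose further that $\mathbf M_j$ witnesses $\mathcal C_F\in\mathbf{WFex}_b$, and let $e=\langle j,H\rangle$.*

*(b) If $F(e)$ is finite, then it is not a merging stage for $e$.*

*(c) If $F(e)=\infty$, then all but finitely many stages are merging stages for $e$, and stages $1,\ldots,n$ take time polynomial in $n$.*

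Proof. (a) Let $f=\psi_{[e,i]}$. If $n\le F(e)$, then all of $\psi_{[e,0]},\ldots,\psi_{[e,b]}$ extend $f[n]$. If $n>F(e)$, then the last entry of $f[n]$ is $i$, and the conjecture computes $f$. Now apply Lemma 8(a).

(b) All the $v_e[F(e)]\diamond i$ with $i\le b$ are segments of $\mathcal C_F$. Apply Lemma 8(d).

(c) In this case $v_e\in\mathcal C_F$. Suppose that Case 1 applies infinitely often. Then the exponent $k$ tends to infinity, and at each such stage $\mathbf M_j$ needs more than $\|v_e[t+1]\|^k$ steps on $v_e[t+1]$. This contradicts the assumption that $\mathbf M_j$ is weakly polynomial. So Case 1 applies finitely often. The exponent $k$ is therefore bounded, which gives the time bound.

The outputs recorded in Case 2 are conjectures of $\mathbf M_j$ on $v_e$, and any $b+1$ successive ones are distinct. From some point on, $\mathbf M_j$ uses at most $b$ conjectures on $v_e$. Hence Case 2 also applies finitely often. ∎

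**Theorem 12** *For every $b$, $\mathbf{PSfex}_{b+1,b+1}-\mathbf{WFex}_b\ne\emptyset$. In particular, $\mathbf{PFex}_b\subset\mathbf{PFex}_{b+1}$. The vacillating machine can use a space of total functions in which $\psi_p(x)$ is computable in time $m^{O(\lambda(m))}$, where $m=\|p\|+x+2$.*

Proof. Let $F(e)$ be the first merging stage for $e$, or $\infty$ if there is none. The space (E) meets the time bound, and Claim 11(a) gives $\mathcal C_F\in\mathbf{PSfex}_{b+1,b+1}$.

Suppose that $\mathbf M_j$ witnesses $\mathcal C_F\in\mathbf{WFex}_b$, and take any $e=\langle j,H\rangle$. A finite value of $F(e)$ contradicts Claim 11(b). An infinite value contradicts Claim 11(c). ∎

The function $\lambda$ may grow very slowly, but it cannot be replaced by a constant. For a space of total functions with polynomial evaluation time we have $K_\psi\in\mathrm P$, and Lemma 10 then removes vacillation in polynomial time.

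We come to the main theorem.

**Theorem 13** *The following are equivalent.*

*(a) TAUT has a p-optimal proof system.*

*(b) $\mathbf{WFex}_*[\mathrm{NP}]\subseteq\mathbf{WFex}_1$.*

*(c) For some $b$, $\mathbf{PSfex}_{b+1,b+1}[\mathrm{NP}]\subseteq\mathbf{WFex}_b$.*

Proof. Theorem 9(a) shows that (a) implies (b), and (b) implies (c) by the definitions. Assume (c), and carry out the construction for that $b$.

For $e=\langle j,H\rangle$, let $F(e)$ be the least $t\ge1$ such that $H$ accepts the empty input within $t$ steps. Let $F(e)=\infty$ if there is no such $t$.

Two hypotheses with different values of $e$ conflict at $0$. For $i\ne i'$, the hypotheses $[e,i]$ and $[e,i']$ conflict below $n$ exactly when $F(e)<n$. Hence $K_\psi\in\mathrm{NP}$. By Claim 11(a) and assumption (c), some $\mathbf M_j$ witnesses $\mathcal C_F\in\mathbf{WFex}_b$. Fix this $j$, and consider the following algorithm.

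> **Begin** on input $(H,1^n)$
>
> Let $e=\langle j,H\rangle$. For $t=1,\ldots,n$, do the following.
>
> 1. Carry out stage $t$ for $e$.
> 2. If $t$ is not a merging stage, search all computations of $H$ of length at most $t$. If one of them accepts, answer yes and stop.
>
> If the loop ends, answer no.
>
> **End**

An answer of yes is correct, since an accepting computation has been found. Conversely, suppose that $F(e)\le n$. By Claim 11(b), the search is performed at $t=F(e)$, and it succeeds. So the algorithm decides HALT.

Now fix $H$. If $F(e)$ is finite, the algorithm never goes beyond stage $F(e)$, whatever $n$ may be. If $F(e)=\infty$, then by Claim 11(c) the searches occur at only finitely many $t$, and the stages take time polynomial in $n$. In both cases the running time is polynomial in $n$. Theorem 4 now gives (a). ∎

The space used in this proof consists of total functions. It can be evaluated within the time bound of Theorem 12 with one query to a SAT oracle.

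**Theorem 14** *The following are equivalent.*

*(a) HALT is decidable in time $c_H\,n^k$, where $k$ is fixed and $c_H$ depends only on $H$.*

*(b) $\mathbf{PFex}_*[\mathrm{NP}]\subseteq\mathbf{PFex}_1$.*

*(c) For some $b$, $\mathbf{PSfex}_{b+1,b+1}[\mathrm{NP}]\subseteq\mathbf{PFex}_b$.*

Proof. By Theorem 9(b), it suffices to derive (a) from (c). Use the algorithm in the preceding proof. Since $\mathbf M_j$ is now polynomial, stages $1,\ldots,n$ take time $(\|e\|+n+2)^{O(1)}$, with an exponent independent of $H$. The total time for the searches is bounded by a number depending only on $H$. ∎

**Theorem 15** *The following are equivalent.*

*(a) $\mathrm P=\mathrm{NP}$.*

*(b) For every $c$, $\mathbf{PSfex}_{*,c}[\mathrm{NP}]\subseteq\mathbf{PSfex}_{1,2c}$.*

*(c) For some $b$ and $c$, $\mathbf{PSfex}_{b+1,b+1}[\mathrm{NP}]\subseteq\mathbf{PSfex}_{b,c}$.*

*The equivalence also holds if $[\mathrm{NP}]$ is replaced by the requirement that $\psi_p(x)$ be computable from $(p,1^x)$ in polynomial time with a SAT oracle.*

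Proof. Theorem 9(c) shows that (a) implies (b). This covers the alternative requirement, which gives $K_\psi\in\mathrm P$ when $\mathrm P=\mathrm{NP}$. Clearly (b) implies (c).

Assume (c). Put $T=b(c+1)+1$. Let $U$ be the set of words of length at most $T$ over $\{0,\ldots,b\}$, ordered by length and then lexicographically. Read each number $e$ as a list $(\theta_u)_{u\in U}$ of propositional formulas; an ill-formed code is read as some fixed list. Let $u(e)$ be the first word whose formula is satisfiable, or the last word if there is none. For $i\le b$, let $\psi_{[e,i]}$ have the sequence of values

$$e\diamond u(e)\diamond i\diamond i\diamond\cdots,$$

and let $\mathcal C$ be the class of these functions.

This space can be evaluated in polynomial time with a SAT oracle. For $i\ne i'$, the hypotheses $[e,i]$ and $[e,i']$ conflict below $n$ exactly when $|u(e)|\le n-2$. That holds if and only if $T\le n-2$ or some $\theta_u$ with $|u|\le n-2$ is satisfiable. So $K_\psi\in\mathrm{NP}$ as well.

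As in Claim 11(a), the echo machine consistently $\mathbf{Sfex}_{b+1,b+1}$-identifies $\mathcal C$. Hence some $\mathbf M'$ witnesses $\mathcal C\in\mathbf{PSfex}_{b,c}$.

Given $e$, compute a word $u$ as follows. Start with $u$ empty. While $|u|<T$ and the outputs $\mathbf M'(e\diamond u\diamond i)$ for $i\le b$ are distinct, append to $u$ an $i$ whose output is $b$-novel. This takes polynomial time.

The resulting word is not $u(e)$. Indeed, if $|u|=T$, then $\mathbf M'$ has made $T$ $b$-novel conjectures along $e\diamond u$, which by Lemma 8(c) is not a segment of $\mathcal C$. If $|u|<T$, then two of the outputs coincide, and Lemma 8(d) excludes $u=u(e)$.

It follows that $\theta_u$ is not the only satisfiable formula in the list. Thus, from any list of $\mathrm{card}(U)$ formulas, we can delete one in polynomial time without changing whether the list has a satisfiable member.

The rest is the pruning argument for membership comparable sets (Beigel, Kummer and Stephan (1995), Ogihara (1995)). To decide whether $\theta$ is satisfiable, start with the list containing only $\theta$. For each variable in turn, replace every formula by its two substitution instances, and then delete formulas until fewer than $\mathrm{card}(U)$ remain. At the end, evaluate the remaining formulas, which have no variables. Since $\mathrm{card}(U)$ is constant, this decides SAT in polynomial time. ∎

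Theorem 13 has the following consequence for machines with a fixed polynomial bound.

**Corollary 16** *If TAUT has no p-optimal proof system, then $\mathbf{PFex}_1[\mathrm{NP}]\subset\mathbf{PFex}_2[\mathrm{NP}]\subset\cdots$.*

## 4 Globally Consistent Vacillatory Function Identification

The echo machine relies on the data coming from its class. A globally consistent machine cannot do so. Moreover, its conjecture on $\sigma$, together with $|\sigma|$, determines $\sigma$. Such a machine therefore computes a one-to-one function. We show that the cost of removing vacillation depends on whether one-to-one functions can be inverted.

**Definition 17**

(i) A machine that halts on all segments has *polynomial size* if its outputs on codes of length $\ell$ are computed by circuits of size $\ell^{O(1)}$.

(ii) $\mathbf{GSfex}_{b,c}$ consists of the classes $\mathbf{Sfex}_{b,c}$-identified by a globally consistent polynomial machine. $\mathbf{CSfex}_{b,c}$ is defined in the same way for globally consistent machines of polynomial size.

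(iii) A *one-way family* is a sequence of one-to-one functions $g_n:\{0,1\}^n\to\{0,1\}^{m(n)}$, computed by circuits of polynomial size, such that no circuits of polynomial size recover $w$ from $g_n(w)$ for all $n$ and $w$.

The notion in (iii) is nonuniform and concerns the worst case. Recall that UP is the class of NP sets having a verifier with at most one witness for each input.

**Theorem 18** *The following are equivalent.*

*(a) There is no one-way family.*

*(b) For every $c$, $\mathbf{CSfex}_{*,c}\subseteq\mathbf{CSfex}_{1,2c}$.*

*(c) For some $b$ and $c$, $\mathbf{CSfex}_{b+1,b+1}\subseteq\mathbf{CSfex}_{b,c}$.*

**Theorem 19**

*(a) If $\mathrm P=\mathrm{UP}$, then $\mathbf{GSfex}_{*,c}\subseteq\mathbf{GSfex}_{1,2c}$ for every $c$.*

*(b) If $\mathrm{UP}\not\subseteq\mathrm{P/poly}$, then $\mathbf{GSfex}_{b+1,b+1}-\mathbf{CSfex}_{b,c}\ne\emptyset$ for all $b$ and $c$.*

By a *one-way permutation* we mean a length-preserving permutation, computable in polynomial time, which circuits of polynomial size invert on a uniformly random input with only negligible probability. Here *negligible* means $n^{-\omega(1)}$.

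**Theorem 20** *Suppose that a one-way permutation exists. For every $b$ there are a class $\mathcal C$ and a machine $\mathbf M$ witnessing $\mathcal C\in\mathbf{GSfex}_{b+1,b+1}$ with the following property. Let $s(f)$ be the greatest code length of a value of $f$ or a conjecture of $\mathbf M$ on $f$. If $\mathbf M'$ has polynomial size, is consistent on $\mathcal C$, and $\mathbf{Fex}_b$-identifies $\mathcal C$, then its number of set$_b$ mind changes on $f\in\mathcal C$ is not bounded by any polynomial in $s(f)$.*

We first give the simulation. Let $\mathbf M$ be globally consistent. Define $g^{\mathbf M}_\ell$ on strings of length $\ell$ as follows. The code of a segment $\sigma$ is sent to $(1,|\sigma|,\mathbf M(\sigma))$, and any other string $u$ is sent to $(0,u)$. The outputs are padded injectively to a common length. By global consistency, $g^{\mathbf M}_\ell$ is one-to-one.

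**Lemma 21** *There is a globally consistent $\mathbf M'$ with the following properties.*

*(a) If $\mathbf M$ $\mathbf{Fex}_*$-identifies $f$ using $d$ distinct conjectures, then $\mathbf M'$ $\mathbf{Ex}$-identifies $f$ with at most $2d-2$ mind changes.*

*(b) If $\mathbf M$ is polynomial and the functions $g^{\mathbf M}_\ell$ can be inverted uniformly in time $\ell^{O(1)}$, then $\mathbf M'$ can be taken to be polynomial. The corresponding statement holds for polynomial size.*

Proof. For a finite set $P$, let $r(\sigma,P)$ be a program for the following partial function $\eta$. It extends $\sigma$. For $x\ge|\sigma|$, the value $\eta(x)$ is the least $y$ with $\mathbf M(\eta[x]\diamond y)\in P$, provided that $\eta[x]$ is defined and such a $y$ exists.

Let $P_n=\{\mathbf M(f[m])\mid1\le m\le n\}$, and put $\mathbf M'(f[1])=r(f[1],P_1)$. If $f(n)$ is the least $y$ with $\mathbf M(f[n]\diamond y)\in P_n$, put $\mathbf M'(f[n+1])=\mathbf M'(f[n])$. Otherwise put $\mathbf M'(f[n+1])=r(f[n+1],P_{n+1})$.

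In the first case $P_{n+1}=P_n$. By induction, $\mathbf M'(f[n])$ has the form $r(f[m],P_n)$ with $m\le n$, and it computes an extension of $f[n]$. So $\mathbf M'$ is globally consistent.

(a) A change at $f[n+1]$ has one of two causes. The first is that $\mathbf M(f[n+1])$ is a new conjecture, which happens at most $d-1$ times. The second is that $\mathbf M(f[n]\diamond y)=p\in P_n$ for some $y<f(n)$. By global consistency, $n$ is then the first argument at which $\varphi_p$ differs from $f$. This happens at most once for each incorrect $p$, and so at most $d-1$ times. The last conjecture of $\mathbf M'$ is correct by consistency.

(b) The only difficulty is to test whether some $y<f(n)$ has $\mathbf M(f[n]\diamond y)\in P_n$. For each $p\in P_n$ and each $\ell\le\|f[n+1]\|$, apply the inverter for $g^{\mathbf M}_\ell$ to $(1,n+1,p)$. Check, using $\mathbf M$, whether the result is such a segment $f[n]\diamond y$. Every such segment is found in this way. ∎

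The lower bounds use a common construction. Fix $b$. A *scheme* assigns at most one string, called the *witness*, to each *header* $h\in N^+$, *row* $t\ge1$ and *column* $i\le b$. It also declares some witnesses to be *marked*. We require that it be decidable whether $w$ is the witness for $(h,t,i)$ and, if so, whether it is marked. The scheme is polynomial, or has polynomial size, if these decisions can be made within that bound from $(h,1^t,i,w)$.

Fix a header $h$. An *announcement* for row $t$ is a pair $(i,w)$ such that $w$ is the witness for $(h,t,i)$ and is marked. The *opening* of row $t$ is the list of its $b+1$ witnesses, if they all exist. Announcements and openings are coded by disjoint sets of positive numbers. A row which has an opening is *presented* as follows.

- If it has no marked witness, its presentation is its opening.
- If it has exactly one, its presentation is the announcement followed by the opening.
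- If it has two or more, it has no presentation.

A segment is *legal* if, for some $t\ge1$, it consists of a header, the presentations of rows $1,\ldots,t-1$, and possibly one announcement for row $t$. Nonempty initial segments of a legal segment are legal. The *tag* of a legal segment is the column of its last announcement, or $0$ if it has none.

The *class of the scheme* consists of the functions formed by following a legal segment with zeros.

**Claim 22** *The class of a polynomial scheme is in $\mathbf{GSfex}_{b+1,b+1}$. The class of a scheme of polynomial size is in $\mathbf{CSfex}_{b+1,b+1}$.*

Proof. We first show that, of two legal segments with the same header and tag, one extends the other. Suppose that two legal segments with the same header first differ at an entry belonging to row $t$. An announcement can be followed only by the unique opening of its row, so this entry is the first for row $t$. An announcement and an opening without marks cannot both exist for one row. Hence the two entries are announcements, with different columns. Row $t$ therefore has no presentation. Both segments end at this entry, and their tags differ.

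Let $p(h,i)$ be a program which, on input $x$, searches for a legal segment with header $h$, tag $i$ and more than $x$ entries, and returns its entry at $x$. By the preceding paragraph, it computes an extension of every legal segment with that header and tag. Let $p(h,i,m)$ agree with $p(h,i)$ below $m$ and return $0$ from $m$ on.

For a legal $\sigma$ with header $h$ and tag $i$, let $\mathbf M$ output $p(h,i)$ on $\sigma$, and $p(h,i,|\sigma|)$ on $\sigma$ followed by one or more zeros. On all other segments let it output the table program. Then $\mathbf M$ is globally consistent. Legality is checked by verifying the witnesses displayed in the segment, so $\mathbf M$ meets the resource bound.

On a function in the class, $\mathbf M$ first moves among $p(h,0),\ldots,p(h,b)$ and then settles on one further program. This takes at most $b+1$ set$_{b+1}$ mind changes. ∎

Now let $(g_n)$ be a recursive sequence of one-to-one circuits of polynomial size. An *instance* of size $n$ is a pair $z=(g_n(w),j)$ with $1\le j\le n$. Its *bit* is the $j$-th bit of $w$.

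Define a scheme as follows. A header lists $1^n$ and a finite array of pairs $z_{t,i}=(y_{t,i},j_{t,i})$. The witness for $(h,t,i)$ is the preimage of $y_{t,i}$ under $g_n$, if there is one. It is marked if its $j_{t,i}$-th bit is $1$. Ill-formed headers, and rows outside the array, have no witnesses. Let $\mathcal C_g$ be the class of this scheme.

The next lemma is in the spirit of the theorem of Hemaspaandra, Naik, Ogihara and Selman (1996) on refining multivalued functions. Its last step is the sampling method of Lipton and Young (1994).

**Lemma 23** *If a machine $\mathbf M'$ of polynomial size is consistent on $\mathcal C_g$ and $\mathbf{Sfex}_{b,c}$-identifies it, then $(g_n)$ is not a one-way family.*

Proof. Fix $n$. Let $X_0$ and $X_1$ be the sets of instances of size $n$ with bit $0$ and bit $1$. Put

$$T=2b(b+1)(c+1),\qquad\varepsilon=\frac1{2b(b+1)}.$$

We first show that, for any distributions $\mu_0$ on $X_0$ and $\mu_1$ on $X_1$, there is a Boolean circuit $D$ with

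$$\mathrm E_{z\sim\mu_1}D(z)-\mathrm E_{z\sim\mu_0}D(z)\ge\varepsilon, \tag{F}$$

whose size is bounded by a polynomial in $n$ that does not depend on the distributions.

Choose columns $i_1,\ldots,i_T$ independently and uniformly. Independently draw each $z_{t,i}$ from $\mu_1$ if $i=i_t$, and from $\mu_0$ otherwise. Every row then has exactly one marked witness. Presenting all $T$ rows and continuing with zeros gives a member of $\mathcal C_g$. By Lemma 8(c), there is a row $t$ such that the conjecture following its announcement is $b$-novel with probability at most

$$\frac{b(c+1)}T=\frac1{2(b+1)}.$$

Change the experiment by drawing *all* instances of row $t$ from $\mu_1$. Present the earlier rows as before, and announce column $i_t$ in row $t$. Now $i_t$ is independent of the segment preceding this announcement, and each of the $b+1$ announcements gives a segment of $\mathcal C_g$. By Lemma 8(d), the conjecture is $b$-novel with probability at least $1/(b+1)$.

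Fix a value of $i_t$ for which the probability rises by at least $1/(2(b+1))$. Pass from the first experiment to the second by changing the distributions of the other $b$ instances of row $t$, one at a time. Some step raises the probability by at least $\varepsilon$. By averaging, fix all random choices except the instance $z$ changed at that step, preserving the gap.

The segment ending with the announcement for row $t$ contains $z$ in its header, but it does not use the witness of $z$. All other instances and witnesses can be built into a circuit. This circuit forms the segment from $z$, evaluates $\mathbf M'$ on its initial segments, and tests whether the last conjecture is $b$-novel. Since $T$ is constant, the circuit has polynomial size. This proves (F).

Consider the finite zero-sum game in which one player chooses $(z_0,z_1)\in X_0\times X_1$, and the other chooses a circuit $D$ within this size bound and receives $D(z_1)-D(z_0)$. The expected payoff against a mixed strategy of the first player depends only on its two marginals. So (F) and the minimax theorem give a distribution on circuits such that

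$$\mathrm E_D\,D(z_1)-\mathrm E_D\,D(z_0)\ge\varepsilon\qquad\text{for all }z_0\in X_0,\ z_1\in X_1.$$

There are $n2^n$ instances. By Hoeffding's inequality and a union bound, some list of $O(n/\varepsilon^2)$ circuits has average within $\varepsilon/3$ of $\mathrm E_D\,D(z)$ on every instance $z$. A threshold on that average separates $X_1$ from $X_0$. Applying it to $(g_n(w),j)$ for each $j$ recovers $w$. ∎

Proof of Theorem 18. Assume (a). If $\mathbf M$ is globally consistent and has polynomial size, then $(g^{\mathbf M}_\ell)$ is a sequence of one-to-one functions of polynomial size. It can therefore be inverted in polynomial size. Lemmas 21 and 8(b) give (b), and (b) implies (c).

Suppose that (a) fails, and let the polynomial $s$ bound the circuit size of a one-way family. For each $n$, find by exhaustive search a one-to-one circuit $g_n$ with $n$ inputs and size at most $s(n)$ whose smallest inverter is as large as possible. This is a recursive one-way family. By Claim 22 and Lemma 23, (c) fails. ∎

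Proof of Theorem 19. (a) Let $\mathbf M$ be globally consistent and polynomial. The set of triples $(1^\ell,y,j)$ such that $y$ has a preimage under $g^{\mathbf M}_\ell$ with $j$-th bit $1$ is in UP. So $g^{\mathbf M}_\ell$ can be inverted in polynomial time. Apply Lemmas 21 and 8(b).

(b) We use the construction of Grollmann and Selman (1988). Take a set in $\mathrm{UP}-\mathrm{P/poly}$ whose witnesses for inputs of length $m$ have length $r(m)$, for an increasing polynomial $r$. On strings $xw$ of length $m+r(m)$, let $g(xw)=1x0^{r(m)}$ if $w$ is the witness for $x$, and let $g(xw)=0xw$ otherwise. At all other lengths let $g$ be the identity.

This function is one-to-one at each length and is computable in polynomial time. An inverter of polynomial size would put the set in P/poly. Now apply Claim 22 and Lemma 23. ∎

Proof of Theorem 20. We use the hard-core theorem of Goldreich and Levin (1989). It provides a one-way permutation $\pi$ and a polynomial-time function $\chi$ with the following property. For uniform $w\in\{0,1\}^n$ and any $k=O(\log n)$, circuits of polynomial size that are given $\pi(w)$ distinguish the first $k$ bits of $\chi(w)$ from independent uniform bits with only negligible advantage.

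Define a polynomial scheme by iterating $\pi$, as in Blum and Micali (1984). A header lists a number $k$ and strings $w_{0,0},\ldots,w_{0,b}$ of a common length $n$. The witness $w_{t,i}$ is determined by $\pi^t(w_{t,i})=w_{0,i}$. It is marked if the first $k$ bits of $\chi(w_{t,i})$ are zero. Let $\mathcal C$ be the class of this scheme, and let $\mathbf M$ be the machine of Claim 22.

Let $\mathbf M'$ be as in the theorem, and fix $a\in N^+$. For large $n$, put

$$k=\lceil a\log_2n\rceil,\qquad\delta=2^{-k},\qquad T=\left\lfloor\frac1{(b+1)^2\delta^2}\right\rfloor.$$

Choose the strings in the header independently and uniformly. Within each row, the witnesses are then independent and uniform. Below, $\nu$ denotes negligible error terms. They can be bounded uniformly in $t\le T$, because a distinguishing circuit may have $t$ built in.

Let $A_t$ be the event that none of rows $1,\ldots,t-1$ has two or more marks. A witness is marked with probability $\delta\pm\nu$. Hence, for $t\le T$,

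$$\Pr[A_t]\ge1-T\binom{b+1}{2}\delta^2-\nu\ge\frac12-\nu.$$

Let $B_{t,i}$ be the event that $A_t$ holds, that $w_{t,i}$ is marked, and that $\mathbf M'$ makes a $b$-novel conjecture when $(i,w_{t,i})$ is announced after rows $1,\ldots,t-1$.

Row $t-1$ consists of the strings $\pi(w_{t,j})$. The earlier rows and the header are obtained from it by applying $\pi$. So circuits of polynomial size decide $A_t$ from row $t-1$, and decide $B_{t,i}$ from row $t-1$ and $w_{t,i}$. Replacing the hard-core bits of the remaining witnesses of row $t$ by uniform bits, one witness at a time, gives

$$\begin{aligned}
\Pr[A_t\text{ and all of row }t\text{ is marked}]&=\delta^{b+1}\Pr[A_t]\pm\nu,\\
\Pr[B_{t,i}\text{ and all of row }t\text{ is marked}]&=\delta^{b}\Pr[B_{t,i}]\pm\nu,\\
\Pr[B_{t,i}\text{ and row }t\text{ has no other mark}]&=(1-\delta)^{b}\Pr[B_{t,i}]\pm\nu.
\end{aligned}$$

By Lemma 8(d), the event in the first line implies $B_{t,i}$ for some $i$. Since $\delta^{-b}$ is polynomial in $n$, the first two lines yield

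$$\sum_{i\le b}\Pr[B_{t,i}]\ge\frac\delta2-\nu.$$

Let $f\in\mathcal C$ consist of the header, as many of the first $T$ rows as can be presented in order, and then zeros. Each occurrence of an event in the third line gives a $b$-novel conjecture on $f$, and different occurrences give different positions. The expected number of $b$-novel conjectures is therefore at least

$$T\left((1-\delta)^b\frac\delta2-\nu\right)=\Omega(n^a).$$

By Lemma 8(c), for some header the number of set$_b$ mind changes is $\Omega(n^a)$.

The values of this $f$ have length $O(n)$. Each conjecture of $\mathbf M$ on $f$ is formed from the header, a column and at most one further number, which for large $n$ is at most $2T+1\le2^n$. Thus $s(f)$ is bounded, for large $n$, by a polynomial in $n$ that does not depend on $a$. Since $a$ was arbitrary, the theorem follows. ∎

## 5 Future Work

Theorem 19 leaves a gap between $\mathrm P=\mathrm{UP}$ and $\mathrm{UP}\subseteq\mathrm{P/poly}$, which Theorem 18 closes only by passing to circuits. The lower bounds of Section 4 also concern mind changes. We do not know whether globally consistent polynomial machines gain learning power from vacillation when mind changes are unrestricted.

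Theorem 15 holds for spaces evaluated in polynomial time with a SAT oracle, whereas the space in the proof of Theorem 13 needs slightly more time. It would be interesting to find the exact counterpart of Theorem 13 for the smaller family of spaces.
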